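\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\cls}[1]{\ensuremath{\mathtt{#1}}\xspace}
\newcommand{\bts}{\cls{bts}}
\newcommand{\gbts}{\cls{gbts}}
\newcommand{\fc}{\cls{fc}}
\newcommand{\bdd}{\cls{bdd}}
\newcommand{\db}{\mathcal{D}}
\newcommand{\rs}{\mathcal{R}}
\newcommand{\rot}{\rs_{\mathrm{OT}}}
\newcommand{\rlog}{\rs_{\mathrm{log}}}
\newcommand{\adom}{\mathsf{adom}}
\newcommand{\Ch}{\mathsf{Ch}}
\newcommand{\Next}{\mathsf{Next}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Sm}{\mathsf{S}}
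\newcommand{\same}{\mathsf{Same}}
\newcommand{\Near}{\mathrm{Near}}
\newcommand{\Far}{\mathrm{Far}}
\newcommand{\type}{\mathrm{type}}
\newcommand{\name}{\mathrm{name}}
\newcommand{\code}{\mathrm{code}}

\title{Bounded Treewidth Rulesets of Logarithmic Depth\\
Need Not Be Finitely Controllable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ostropolski-Nalewaja and Thomazo recently showed that a bounded treewidth set
(\bts) of existential rules need not be finitely controllable (\fc). Their
example uses same-generation recursion, which can take $\Omega(n)$ chase steps
on a database of size $n$. We ask how little recursion a counterexample can have.

We give a \bts ruleset that is not \fc although every entailed conjunctive query
is derived in $O(\log n)$ steps. Every query can even be rewritten into a union
of conjunctive queries, once a single transitive closure has been computed on
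the database. A counterexample of depth $o(\log n)$ would refute the \bdd/\fc
conjecture. Our rules have two frontier variables. When existential variables
occur only in rules with at most one, we prove that every \gbts ruleset that is
not \fc has a query of depth $\Omega(n)$ whose entailment is not definable in
monadic second-order logic. This linear bound is tight.
\end{abstract}

\section{Introduction}

This paper is about the amount of recursion that a bounded treewidth ruleset
needs in order to separate finite from unrestricted query entailment.

\subsubsection*{Finite Controllability}
A set of existential rules is \emph{finitely controllable} (\fc) if every
conjunctive query (CQ) that has a countermodel, over any database, has a finite
one. Inclusion dependencies~\cite{Rosati}, guarded rules~\cite{BGO} and sticky
rules~\cite{GM17} have this property. The textbook ruleset without it builds an
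infinite path and closes it transitively; see~\cite[Example~1]{LOT}. Its chase
contains an infinite clique.

\subsubsection*{Bounded Treewidth Sets}
Infinite cliques are excluded in \emph{bounded treewidth sets}
(\bts)~\cite{BLMS}, and thus in the subclasses of greedy (\gbts)~\cite{BMRT} and
pieceful~\cite{BMT} rulesets. Ostropolski-Nalewaja and Thomazo~\cite{OT} proved
that this does not help. The following ruleset $\rot$ is pieceful and not \fc:
\begin{align}
\E(x,y)&\to\exists z\;\E(y,z) \tag{$\rho_1$}\\
\E(x,y)&\to\same(y,y) \tag{$\rho_2$}\\
\same(y,y')\wedge\E(x,y)\wedge\E(x',y')&\to\same(x,x') \tag{$\rho_3$}
\end{align}
They attribute the failure to the long-distance propagation performed by the
same-generation rule $\rho_3$, and propose locality~\cite{OMCR} as a remedy.

\subsubsection*{Derivation Depth}
Propagation can be measured by \emph{derivation depth}: the number of parallel
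chase steps needed to derive a fixed query from databases with $n$ atoms. Local
rulesets have bounded derivation depth (\bdd)~\cite{OMCR}. The \emph{\bdd/\fc
conjecture} of Gogacz and Marcinkowski~\cite{GM13} states that \bdd implies \fc,
and they proved it for single-head rules over binary signatures. The ruleset
$\rot$ has at least linear depth. This leaves a wide range in which bounded
treewidth could still imply finite controllability.

\subsubsection*{Our Contribution}
We give one counterexample and one lower bound.

\medskip\noindent\textbf{Logarithmic Depth Suffices.}
We exhibit four rules over a binary signature that are \bts, are not \fc, and
have depth $O(\log n)$ for every CQ (Theorem~\ref{thm:main}). The only obstacle
to their first-order rewritability is one transitive closure on the database.
In particular, entailment of each CQ is definable in monadic second-order logic
(MSO). As depth $o(\log n)$ implies \bdd, no counterexample of that depth exists
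unless the \bdd/\fc conjecture is false.

\medskip\noindent\textbf{Frontier One Requires Linear Depth.}
Our ruleset is not \gbts, and its rules have two frontier variables. Some such
departure from $\rot$ is necessary. Suppose that a \gbts ruleset is not \fc and
that its non-Datalog rules have at most one frontier variable, as is always the
case for single-head binary rules. We prove that it compares the lengths of two
paths, just as $\rho_3$ does. It therefore has a query of depth $\Omega(n)$ that
is not MSO-definable (Theorem~\ref{thm:lower}), and a variant of $\rot$ shows
that this bound is tight. The proof applies to a subclass of \bts that we call
\emph{slim}, which also contains our counterexample. Among slim rulesets, the
second frontier variable is thus what permits the drop from $n$ to $\log n$.

\medskip\noindent\textbf{Related Techniques.}
The counterexample combines the argument of~\cite{OT} with the one behind the
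textbook example. The lower bound rests on a construction of finite models. Its
closest predecessors are~\cite{GM13} and the result of Benedikt et
al.~\cite{BKMO} on frontier-one rules with a syntactic fragment of Datalog
queries. From both we take the idea of identifying terms with equal local types.
We make no syntactic or boundedness assumption on the Datalog rules. To handle
this, we arrange the identifications so that they can be analysed one at a time.
The pumping step adapts Shepherdson's tables for two-way automata~\cite{Shep}.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Instances and queries.}
We follow the terminology of~\cite{OT}. An \emph{instance} is a set of atoms over
constants and nulls, and $\adom(I)$ is its set of terms. A \emph{database} is a
finite instance without nulls. A \emph{morphism} is a map on terms that preserves
atoms, and a \emph{homomorphism} is a morphism that fixes constants. CQs are
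Boolean and constant-free. As in~\cite{OT}, queries and databases may use
predicates that do not occur in the rules. A \emph{match} of a conjunction of
atoms in $I$ is a morphism from it to $I$.

\subsection{Existential Rules}
A \emph{rule} is a constant-free sentence
$B(\vec x,\vec y)\to\exists\vec z\,H(\vec y,\vec z)$, whose body $B$ and head $H$
are conjunctions of atoms. Its \emph{frontier} $\vec y$ consists of the variables
common to both. It is \emph{Datalog} if $\vec z$ is empty. Rulesets are finite.
We write $\db,\rs\models q$ if $q$ holds in all models of $\rs$ containing $\db$;
such a model in which $q$ fails is a \emph{countermodel}. A model of $\db$ and
$\rs$ is \emph{universal} if it has a homomorphism to each of them. The ruleset
is \fc if, for all $\db$ and $q$, there is a finite countermodel whenever there
is one at all.

\paragraph{The chase.}
A \emph{trigger} is a rule with a match of its body. It is \emph{active} if the
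match does not extend to the head. Applying it adds the head, with fresh nulls
for $\vec z$. The instance $\Next(I)$ results from applying all active triggers
of $I$, and $\Ch_t(\db,\rs)=\Next^t(\db)$. We have $\db,\rs\models q$ exactly
when some $\Ch_t(\db,\rs)$ satisfies $q$. Every morphism $I\to J$ extends to a
morphism $\Next(I)\to\Next(J)$. Hence $\db,\rs\not\models q$ if $\db$ has a
morphism to a model of $\rs$ in which $q$ fails. Also, anything obtained from
$\db$ in $t$ parallel rounds of trigger applications, active or not, maps to
$\Ch_t(\db,\rs)$.

\begin{definition}
The \emph{depth} of a CQ $q$ under $\rs$ is the function $\delta_q$, where
$\delta_q(n)$ is the least $t$ such that $\Ch_t(\db,\rs)\models q$ for all
databases $\db$ with at most $n$ atoms and $\db,\rs\models q$. The ruleset is
\bdd if every $\delta_q$ is bounded. We call $q$ \emph{MSO-definable} under
$\rs$ if some MSO sentence holds in exactly the databases $\db$ with
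$\db,\rs\models q$.
\end{definition}

The next fact follows from a standard count of the leaves of a proof tree.

\begin{proposition}\label{prop:gap}
If $\delta_q(n)=o(\log n)$, then $\delta_q$ is bounded.
\end{proposition}
\begin{proof}
Let rule bodies have at most $b$ atoms. A match of $q$ in $\Ch_t(\db,\rs)$
depends on at most $|q|b^t$ atoms of $\db$. An inclusion-minimal database
entailing $q$ thus has size $n\le|q|b^{\delta_q(n)}$, which bounds $n$ by some
$n_0$. Every database entailing $q$ contains a minimal one, so
$\delta_q\le\delta_q(n_0)$.
\end{proof}

\subsection{Treewidth and Slim Rulesets}
A ruleset is \bts if every database has a universal model of finite treewidth.
Consider any sequence of trigger applications, active or not, starting from any
database $\db$, and let $A_j$ be the instantiated head of step $j$. The ruleset
is \gbts if, at every step, the nulls in the image of the frontier (if any) all
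occur in one earlier $A_j$. It is \emph{pieceful} if this whole image always lies
in $\adom(\db)$ or in one earlier $\adom(A_j)$.

\begin{definition}
An instance is \emph{slim} if there are a finite set $H$ of terms, called
\emph{hubs}, and a placement of all other terms at the nodes of a full infinite
$d$-ary tree, for some $d\ge1$, such that each node holds boundedly many terms,
and non-hub terms that share an atom are at equal or adjacent nodes. A ruleset
is \emph{slim} if every database has a slim universal model.
\end{definition}

Slim rulesets are \bts: as the bag of a node, take its terms, those of its
parent, and $H$.

\section{The Counterexample}\label{sec:example}

\begin{theorem}\label{thm:main}
There is a ruleset $\rlog$ of four rules over a binary signature, each with two
frontier variables, such that:
\begin{enumerate}[label=(\alph*)]
\item $\rlog$ is not \fc;
\item $\rlog$ is slim, and hence \bts;
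\item every CQ has depth $O(\log n)$ under $\rlog$;
\item for every CQ $p$ there is a union of CQs $p'$ such that
$\db,\rlog\models p$ if and only if $\db^+\models p'$. Here $\db^+$ extends $\db$
by the transitive closure of one fixed first-order definable binary relation. In
particular, every CQ is MSO-definable under $\rlog$.
\end{enumerate}
\end{theorem}

The predicates are $\E$, $\In$, $<$, $\mathsf P_1$, $\mathsf P_2$ and
$\mathsf P_3$. The symbol $<$ has no built-in meaning. Using the usual
reification, we let $\Sm(x,x',s)$ abbreviate
$\mathsf P_1(w,x)\wedge\mathsf P_2(w,x')\wedge\mathsf P_3(w,s)$, where $w$ occurs
nowhere else. It is universally quantified in bodies and existentially quantified
in heads and queries. The rules of $\rlog$ are:
\begin{align}
\In(x,r)\wedge\In(r,r)&\to\exists y\;\E(x,y)\wedge\In(y,r)\wedge\Sm(x,x,r)
 \tag{$\sigma_1$}\\
\Sm(y,y',s)\wedge s<s\wedge\E(x,y)\wedge\E(x',y')
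 &\to\exists s',t\;\Sm(x,x',s')\wedge s'<t\wedge\In(t,t) \tag{$\sigma_2$}\\
\In(x,r)\wedge\Sm(x,x',s)&\to r<s \tag{$\sigma_3$}\\
r<s\wedge s<t&\to r<t \tag{$\sigma_4$}
\end{align}

Call $r$ a \emph{root} if $\In(r,r)$ holds. Rule $\sigma_1$ grows an infinite
path from each root. Read $\Sm(x,x',s)$ as ``$x$ and $x'$ are on the same level,
provided that $s<s$''. Rule $\sigma_2$ performs one step of $\rho_3$, but under a
fresh condition $s'<s'$. The chase never meets this condition, so the recursion
stops at once. However, $s'$ is placed between the current root and a new root. A
finite model eventually runs out of larger roots, and the condition is then met.

Let $\db_0=\{\In(a,a)\}$ and
\[
q_0=\exists x,y,z,s\;\big(\In(x,x)\wedge\Sm(y,x,s)\wedge\E(z,y)\big).
\]
For terms $x$ and $r$, the \emph{ray} $\mathrm{Ray}(x,r)$, with root $r$,
consists of
\[
\E(x_i,x_{i+1}),\qquad\In(x_{i+1},r),\qquad\Sm(x_i,x_i,r)\qquad(i\ge0).
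\]
Here $x_0=x$, while $x_1,x_2,\dots$ and the auxiliary terms $w_0,w_1,\dots$ of
the $\Sm$-triples are fresh nulls.

\begin{lemma}\label{lem:infinite}
$\db_0,\rlog\not\models q_0$.
\end{lemma}
\begin{proof}
The instance $\db_0\cup\{a<a\}\cup\mathrm{Ray}(a,a)$ satisfies $\sigma_1$,
$\sigma_3$ and $\sigma_4$. A match of the body of $\sigma_2$ has $y=y'$ and hence
$x=x'$, so $s'=t=a$ satisfies the head. A match of $q_0$ would have $x=a$ and
hence $y=a$, but $a$ has no $\E$-predecessor.
\end{proof}

\paragraph{Finite entailment.}
In a finite model, we run the argument of~\cite{OT} on the path of a maximal root.

\begin{lemma}\label{lem:finite}
Every finite model of $\db_0$ and $\rlog$ satisfies $q_0$.
\end{lemma}
\begin{proof}
The set of roots is finite and non-empty, and $<$ is transitive. So there is a
root $r$ such that $r<t$ implies $t<r$ for every root $t$. By $\sigma_1$ there
are terms $e_0=r,e_1,e_2,\dots$ with $\E(e_i,e_{i+1})$, $\In(e_i,r)$ and
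$\Sm(e_i,e_i,r)$ for all $i$. By $\sigma_3$ we have $r<r$.

Call $(i,j)$ \emph{confirmed} if $\Sm(e_i,e_j,s)$ and $s<s$ hold for some $s$.
Suppose that $(i,j)$ is confirmed and $i,j>0$. Rule $\sigma_2$ gives a term $s'$
and a root $t$ with $\Sm(e_{i-1},e_{j-1},s')$ and $s'<t$. Rule $\sigma_3$ gives
$r<s'$. Then $r<t$, and so $t<r$ by the choice of $r$. From $s'<t<r<s'$ we get
$s'<s'$. Thus $(i-1,j-1)$ is confirmed.

By finiteness, $e_{c+d}=e_c$ for some $c\ge0$ and $d>0$. The pair $(c+d,c)$ is
confirmed by $r$, and so $(d,0)$ is confirmed. Hence $q_0$ holds with $x=r$,
$y=e_d$ and $z=e_{d-1}$.
\end{proof}

\begin{corollary}\label{cor:notfc}
$\rlog$ is not \fc.
\end{corollary}

\section{Why \texorpdfstring{$\rlog$}{Rlog} Is Slim and Has Logarithmic Depth}

Fix any database $\db$. For constants $r$ and $s$, write $r\prec s$ if $\db$
satisfies
\[
r<s\ \vee\ \exists x,x'\,\big(\In(x,r)\wedge\Sm(x,x',s)\big)\ \vee\
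\exists x\,\big(\In(x,r)\wedge\In(x,s)\wedge\In(s,s)\big).
\]
Let $\db^+$ extend $\db$ by $r<s$ for all $(r,s)$ in the transitive closure of
$\prec$. The instance $U(\db)$ extends $\db^+$ in three stages.
\begin{enumerate}[label=(U\arabic*)]
\item Add $\mathrm{Ray}(x,r)$ whenever $\In(x,r),\In(r,r)\in\db$.
\item Consider the matches of the body of $\sigma_2$, in the result of (U1), that
send $x,x',y,y'$ to constants. For each resulting pair $(x,x')$, take fresh nulls
$s,t$ and add $\Sm(x,x',s)$, $s<t$, $t<t$, $\In(t,t)$ and $\mathrm{Ray}(t,t)$.
\item For each such pair, add $u<s$ and $u<t$ whenever $\In(x,r)\in\db$ and
either $u=r$ or $(u<r)\in\db^+$.
\end{enumerate}

\begin{lemma}\label{lem:universal}
$U(\db)$ is a slim universal model of $\db$ and $\rlog$.
\end{lemma}
\begin{proof}
Every $\In$-atom whose first argument is a constant belongs to $\db$, and so does
every $\E$-atom whose second argument is a constant. Every root $r$ satisfies
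$r<r$, by the last disjunct of $\prec$ or by (U2). In an $\Sm$-triple, either the
first two entries are constants, or they are the same null of a ray and the third
entry is the root of that ray. We check the rules.
\begin{itemize}
\item[$\sigma_1$:] If $\In(x,r)$ holds and $r$ is a root, then $x$ lies on a ray
with root $r$.
\item[$\sigma_2$:] Suppose that $y$ is a null. Then $y=y'$ lies on a ray with
root $s$, and its only predecessor $x=x'$ lies on that ray. The head holds with
$s'=t=s$. Otherwise $y,y',x,x'$ are constants. No null $s$ from (U2) satisfies
$s<s$, so the match was present after (U1), and (U2) has supplied its head.
\item[$\sigma_3$:] If $x$ is a null, then $r=s$ is the root of its ray. If $x$ is
a constant, then the triple comes from $\db$, (U1) or (U2). In the first two
cases $r\prec s$, and in the third (U3) adds $r<s$.
\item[$\sigma_4$:] The relation $<$ is transitive on constants. Its only atoms
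with a null on the left are the atoms $s<t$ and $t<t$ of (U2). Stage (U3) gives
$s$ and $t$ the same downward closed set of constant predecessors.
\end{itemize}
The instance arises from $\db$ by applying triggers: $\sigma_1$ yields (U1), then
$\sigma_3$ and $\sigma_4$ yield $\db^+$, and then $\sigma_2,\sigma_1,\sigma_3,
\sigma_4$ yield (U2) and (U3). It is therefore universal.

There are finitely many rays. Give each its own branch of a tree, and place $x_i$
and $w_i$ at depth $i$ for $i\ge1$. Finitely many terms remain, and we take them
as hubs.
\end{proof}

\begin{lemma}\label{lem:depth}
Items (c) and (d) of Theorem~\ref{thm:main} hold.
\end{lemma}
\begin{proof}
(c) Let a CQ with $m$ variables have a match in $U(\db)$. If the match avoids
both $x_i$ and $w_i$ on some ray, with $i\ge1$, then lowering all larger indices
on this ray by one gives another match. So some match uses only indices up to
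$m$. Produce this part of $U(\db)$ in the order given in the preceding proof.
The rays take $2(m+1)$ parallel rounds. The closure of $\prec$ takes
$O(\log|\db|)$ rounds, since each round of $\sigma_4$ doubles the length of the
paths covered. Everything else takes a constant number of rounds.

(d) Name each null after the stage and the pair of constants that created it.
Then $U(\cdot)$ is monotone and $U(\db^+)=U(\db)$. Each atom of $U(\db)$ belongs
to $U(\db')$ for some $\db'\subseteq\db^+$ with at most eight atoms: (U1) needs
two, (U2) at most six, and (U3) at most two more. Hence $\db,\rlog\models p$ if
and only if some subset of $\db^+$ with at most $8|p|$ atoms entails $p$. Up to
renaming, finitely many databases of this size over the relevant predicates
entail $p$. Read them as CQs and let $p'$ be their union. Finally, MSO can
express the transitive closure of $\prec$.
\end{proof}

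\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Corollary~\ref{cor:notfc} with Lemmas~\ref{lem:universal}
and~\ref{lem:depth}.
\end{proof}

The ruleset is not \gbts. Applying inactive triggers of $\sigma_2$ twice, first
on the ray of $a$ and then on the ray of the new root, creates nulls that
$\sigma_4$ links although no earlier step contains both.

\section{Why Frontier One Requires Linear Depth}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\rs$ be a \gbts or slim ruleset whose non-Datalog rules have at most one
frontier variable. If $\rs$ is not \fc, then some CQ has depth $\Omega(n)$ and is
not MSO-definable under $\rs$.
\end{theorem}

There is no restriction on arities, on the size of heads, or on the frontiers of
Datalog rules. We first reduce to the slim case.

\begin{lemma}\label{lem:gbts}
A \gbts ruleset whose non-Datalog rules have at most one frontier variable is slim.
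\end{lemma}
\begin{proof}
Apply triggers fairly, using each rule once for each image of its frontier. The
result is a universal model. Take the constants as hubs. Form a tree with an empty
root and one node for each application of a non-Datalog rule, holding the nulls
it creates. Its parent is the node holding the image of the frontier if that
image is a null, and the root otherwise. Nodes hold boundedly many terms and have
boundedly many children, so we can pad the tree with empty nodes to a full one.
By induction on $j$, the nulls of $A_j$ lie at one node and its parent. This is
immediate for non-Datalog steps, and follows from the \gbts condition for Datalog
steps.
\end{proof}

From now on, fix $\rs$ as in the theorem, a database $\db$, a CQ $q$, and a slim
countermodel $U$ with hubs $H\supseteq\adom(\db)$. Discard all predicates that do
not occur in $\rs$, $\db$ or $q$. Let $m\ge2$ bound the number of variables in
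$q$ and in each rule body.

\paragraph{Components.}
Given a match in an instance containing the hubs, call a variable \emph{loose} if
it is not sent to a hub. Join two loose variables if they share an atom. A
\emph{component} is a connected component of this graph, together with all atoms
containing its variables. Components can be rematched independently of one
another as long as the variables sent to hubs keep their values. A match of the
body of a Datalog rule is \emph{split} if the head has loose variables from two
different components.

\begin{lemma}\label{lem:split}
There is a finite set $X$ of non-hub terms such that every split match in $U$
sends all loose head variables into $X$.
\end{lemma}
\begin{proof}
Fix a rule, the variables sent to hubs, and their values; there are finitely many
choices. Fix one split match $g_0$ of this kind, and let $g$ be any other. Given
a loose head variable $x$, choose another, $y$, in a different component. Using
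$g$ on the component of $x$ and $g_0$ elsewhere gives a match. We may assume that
Datalog rules have single-atom heads (see below), so $g(x)$ and $g_0(y)$ share an
atom of $U$. By slimness, this leaves finitely many values for $g(x)$.
\end{proof}

Here and throughout the proof of Theorem~\ref{thm:lower}, we replace each Datalog
rule by one rule per head atom, and ``split'' refers to the resulting rules. This
changes neither the models nor the operator $\Next$.

\paragraph{Local rules.}
Consider a match in $U$ of the body of a Datalog rule whose head has loose
variables, all in one component $\Gamma$. Substituting the hub values in
``$\Gamma\to\text{head}$'' gives a \emph{local rule}. Its variables range over
non-hub terms only. There are finitely many local rules. Let $K\subseteq U$ be a
finite set containing the image of one defining match for each of them. In any
instance to which $K$ maps with hubs fixed, each application of a local rule is
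an application of a rule of $\rs$. In particular, $U$ is closed under local
rules.

Write $\cl(I)$ for the closure of $I$ under local rules. A \emph{hub map} is a
morphism that fixes hubs and sends non-hubs to non-hubs. A hub map $I\to J$ is
also a hub map $\cl(I)\to\cl(J)$.

\paragraph{Doubles.}
For a node $v$, the \emph{double} $U_v$ consists of two copies of $U$, numbered
$0$ and $1$, glued along the hubs and the terms at $v$. The projection $U_v\to U$
is a hub map, so all atoms of $\cl(U_v)$ project to atoms of $U$. Such an atom is
\emph{mixed} if it contains an unglued term from each copy. An atom of $\cl(U_v)$
that is not mixed lies within one copy, and thus already belongs to $U_v$.

\begin{definition}
The \emph{reach} of $U$ is the supremum of the distances from $v$ to the node of
$x$, over all nodes $v$ and all non-hub terms $x$ of mixed atoms of $\cl(U_v)$.
\end{definition}

For $\rot$, two paths glued at one term are linked by $\rho_3$ all the way back,
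and the reach is infinite. The next two lemmas show that this is the only way in
which $U$ can lack a finite counterpart.

\begin{lemma}\label{lem:model}
If the reach of $U$ is finite, then there is a finite countermodel for $\db$,
$\rs$ and $q$.
\end{lemma}
\begin{proof}[Proof sketch]
Cut the tree into blocks whose height far exceeds the reach. Give each block a
vector with one coordinate per child block, and name the $i$-th child by this
vector with coordinate $i$ erased, together with type information. Identify
blocks with equal names. Each coordinate is forgotten at one node only, so reading
it gives a hub map into a double. New atoms therefore stay close to the cuts. See
Appendix~\ref{app:model}.
\end{proof}

\begin{lemma}\label{lem:pump}
If the reach of $U$ is infinite, then there are a CQ $p$ and databases
$\db_{i,j}$ ($i,j\ge1$) of size $O(i+j)$ such that:
\begin{enumerate}[label=(\roman*)]
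\item $\db_{i,i},\rs\models p$;
\item $\db_{i,j},\rs\not\models p$ if $|i-j|\ge2$;
\item $\Ch_t(\db_{i,i},\rs)\not\models p$ if $t<i/m$;
\item every MSO sentence has the same truth value in $\db_{i,i}$ and $\db_{i,j}$
for some $i$ and some $j\ge i+2$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof sketch]
On a long path from a glued node to a mixed atom, some segment can be repeated
while preserving both the model and the derivation of a mixed atom. The database
$\db_{i,j}$ has two chains, of $i$ and $j$ copies of a finite part of this
segment. The query asks whether their ends are linked. See
Appendix~\ref{app:pump}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\db$ and $q$ that have a countermodel but no finite one. By
Lemma~\ref{lem:gbts} there is a slim universal model $U$, and it is a
countermodel. Its reach is infinite by Lemma~\ref{lem:model}. Take $p$ from
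Lemma~\ref{lem:pump}. As $\delta_p$ is non-decreasing, (i) and (iii) give
$\delta_p(n)=\Omega(n)$. Items (i), (ii) and (iv) exclude an MSO definition.
\end{proof}

The linear bound cannot be raised.

\begin{proposition}\label{prop:tight}
The extension of $\rot$ by symmetry and transitivity of $\same$ is pieceful, is
not \fc, and gives every CQ depth $O(n)$.
\end{proposition}
\begin{proof}
The proof in~\cite[Section~4]{OT} that $\rot$ is pieceful uses three invariants:
$\E$-atoms into constants belong to the database, each null has one
$\E$-predecessor, and each $\same$-atom is a loop or links two constants. The new
rules preserve them. Every frontier is thus still sent to a single term or to
constants, so the ruleset is pieceful. The countermodel
of~\cite[Section~3]{OT} has only loops as $\same$-atoms, so it satisfies the new
rules. Adding rules creates no finite countermodel. Hence the ruleset is not \fc.

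To obtain a universal model, close the database under the Datalog rules, and
attach an infinite $\E$-path with $\same$-loops to each constant that has an
$\E$-predecessor. As in Lemma~\ref{lem:depth}, a fixed CQ needs only a bounded
prefix of each path. For the closure, first apply $\rho_2$ and make $\same$
symmetric and transitive, in $O(\log n)$ rounds. Then, as long as possible, add
one new atom by $\rho_3$ and restore symmetry and transitivity in $O(1)$ rounds.
Each repetition enlarges the domain of $\same$ or merges two of its classes, so
there are $O(n)$ repetitions.
\end{proof}

\section{Conclusion}

Bounded treewidth fails to give finite controllability even for a ruleset that is
one transitive closure away from first-order rewritability. Its depth is
logarithmic, and by Proposition~\ref{prop:gap} a counterexample of depth
$o(\log n)$ would refute the \bdd/\fc conjecture. In the format of the original
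counterexample, that is, for pieceful single-head rules over a binary signature,
the optimal depth is $\Theta(n)$.

We have not determined whether Theorem~\ref{thm:lower} extends to \gbts rulesets
with arbitrary frontiers, or to \bts rulesets that satisfy its frontier condition
but are not slim.

\section{AI Use Disclaimer}
This paper was written by an AI system. The proofs have not been machine-checked.

\appendix
\section{Full Proofs}

\subsection{The Proof of Lemma~\ref{lem:model}}\label{app:model}

Let $N\ge1$ bound the reach, and put $L=2N+m+1$.

\paragraph{Colours and types.}
The \emph{colour} of a non-hub term $x$ records which non-Datalog rules have a
body match in $U$ sending their frontier variable to $x$. If $x\in X$, it also
records $x$ itself. Number the children of each node and the terms at each node.
Every node or term below a node $v$ then has an \emph{address} relative to $v$.

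A \emph{cut node} is a node whose depth is a multiple of $L$. Its \emph{block}
consists of the terms $0$ to $L-1$ levels below it. The \emph{type} of a cut node
$v$ records:
\begin{itemize}
\item its \emph{residue}, which is $\mathrm{depth}(v)/L$ modulo $3$;
\item the addresses and colours of the terms $0$ to $2L-1$ levels below $v$;
\item the atoms of $U$ over these terms and the hubs, written with addresses.
\end{itemize}
The set $\Theta$ of types is finite.

\paragraph{Names.}
Let $\Lambda$ be the set of node addresses of length $L$. Put $\lambda=|\Lambda|$
and $\kappa=|\Theta|^2\lambda+1$. A \emph{name} is either the symbol
$\mathrm{root}$ or a tuple $(\theta,i,\theta',c)$ with $\theta,\theta'\in\Theta$,
$i\in\Lambda$ and $c:\Lambda\setminus\{i\}\to\{1,\dots,\kappa\}$. There are
$1+|\Theta|^2\lambda\kappa^{\lambda-1}\le\kappa^\lambda$ names. We can therefore
fix an injection $\code$ from names to functions $\Lambda\to\{1,\dots,\kappa\}$.
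Name the root of the tree $\mathrm{root}$, and for each cut node $v$ and
$i\in\Lambda$ put
\[
\name(vi)=\big(\type(v),\ i,\ \type(vi),\
\code(\name(v))|_{\Lambda\setminus\{i\}}\big).
\]
Let $f$ fix the hubs and send a term in the block of $v$ to the pair consisting
of $\name(v)$ and its address. The instance $F=f(U)$ is finite. Its \emph{blocks}
are the images of the blocks of $U$, one for each name in use. A name determines
a type, so blocks of $F$ have types and terms of $F$ have colours.

\paragraph{Zones.}
For a type $\theta$ that occurs, call a block of $F$ \emph{upper} if it has type
$\theta$, and \emph{lower} if its name begins with $\theta$. The \emph{zone}
$Z_\theta$ is the restriction of $F$ to these blocks and the hubs. Every atom of
$F$ lies in some zone. Because of the residues, no block is both upper and lower.
For the same reason, an atom of $Z_\theta$ that meets two blocks joins the last
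level of an upper block, named $\nu$ say, to the first level of a lower block
named $(\theta,i,\theta',\code(\nu)|_{\Lambda\setminus\{i\}})$.

Fix a cut node $v_\theta$ of type $\theta$. Let $\pi_\theta$ fix the hubs and send
a term with address $a$ in its block to the term below $v_\theta$ with address
$a$ if the block is upper, and with address $ia$ if the block is lower and named
$(\theta,i,\theta',c)$. Every atom of $Z_\theta$ is the image of an atom lying
fewer than $2L$ levels below a cut node of type $\theta$. Hence $\pi_\theta$ is a
colour-preserving hub map $Z_\theta\to U$, and so also $\cl(Z_\theta)\to U$. The
\emph{$\theta$-level} of a non-hub term is the number of levels between $v_\theta$
and its image. It lies in $[0,2L)$ and varies by at most one within an atom of
$\cl(Z_\theta)$.

Call an atom \emph{plain} if its non-hub terms lie in a single block. Every plain
atom $\alpha\in\cl(Z_\theta)$ belongs to $F$. Indeed, its block is the image of
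the block of $v$ or of $vi$ for some $v$ of type $\theta$. As
$\pi_\theta(\alpha)\in U$, the atom with the same addresses below $v$ is in $U$,
and $f$ sends it to $\alpha$.

\begin{claim}\label{cl:band}
In an atom of $\cl(Z_\theta)$ that is not plain, all non-hub terms have
$\theta$-level in $[L-N,L+N]$.
\end{claim}
\begin{proof}
Let $x$ be a non-hub term of such an atom $\alpha$, and let $y$ be a term of
$\alpha$ from another block.

Suppose that $x$ has level below $L-N$. Then $x$ and $y$ lie in upper blocks,
whose codes differ at some coordinate $i$. Assign a \emph{value} to the blocks of
the zone: $\code(\nu)(i)$ to an upper block named $\nu$, and $c(i)$ to a lower
block named $(\theta,j,\theta',c)$ with $j\ne i$. Lower blocks with $j=i$ have no
value. Use $\pi_\theta$ to map the blocks with the same value as that of $x$ into
copy $1$ of the double $U_{v_\theta i}$, and all other blocks into copy $0$. This
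is a hub map. Indeed, an atom meeting two blocks either joins blocks of equal
value, or has all its lower terms sent to the glued node $v_\theta i$. The image
of $\alpha$ is then a mixed atom of $\cl(U_{v_\theta i})$. The image of $x$ is at
distance more than $N$ from $v_\theta i$, a contradiction.

Suppose that $x$ has level above $L+N$. Its block is lower, with a name
$(\theta,i,\theta',c)$. Map this block into copy $1$ of $U_{v_\theta i}$ and all
other blocks into copy $0$. This is a hub map, since within $Z_\theta$ only the
first level of this block shares atoms with other blocks. Both $x$ and $y$ have
level above $L$, so their images are unglued. Again the image of $\alpha$ is mixed
and too far from $v_\theta i$.
\end{proof}

Let $M=\bigcup_\theta\cl(Z_\theta)$. This instance is finite and contains $F$,
and thus $\db$. Its atoms over hubs alone are those of $U$.

\begin{claim}\label{cl:chart}
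For every match in $M$ of $q$ or of a rule body, each component is sent into a
single $\cl(Z_\theta)$.
\end{claim}
\begin{proof}
If all atoms in the image of the component are plain, then they belong to $F$ and,
by connectedness, lie over one block. They are then in the zone of its type.
Otherwise the image contains an atom $\alpha\in\cl(Z_\theta)$ that is not plain.

Let $z$ be a term of $\theta$-level strictly between $N$ and $2L-N$. Then every
atom of $M$ containing $z$ belongs to $\cl(Z_\theta)$. For plain atoms this is
clear. Any other atom comes from a zone in which, by Claim~\ref{cl:band}, $z$ has
level in $[L-N,L+N]$. But $z$ belongs to at most one zone besides $Z_\theta$, and
its level there differs from its $\theta$-level by exactly $L$. That level is
outside $[L-N,L+N]$.

Every term in the image of the component is reached from $\alpha$ through at most
$m$ atoms. By induction along such a chain, the atoms stay in $\cl(Z_\theta)$ and
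the levels stay in $[L-N-m,L+N+m]=[N+1,2L-N-1]$.
\end{proof}

\paragraph{$M$ is a countermodel.}
Let $g$ be a match in $M$ of $q$ or of a rule body. Composing each component with
a suitable $\pi_\theta$ gives a match $g'$ in $U$ with the same hub values, the
same loose variables and the same colours. Since $U\not\models q$, it follows that
$M\not\models q$.

Consider a non-Datalog rule. If its frontier is empty or sent to a hub, take the
witnesses for $g'$ in $U$ and apply $f$. Otherwise $g$ sends the frontier variable
$y$ to $f(x)$ for some non-hub term $x$ of $U$. This $x$ has the colour of
$g'(y)$, so some body match in $U$ sends $y$ to $x$. Take its witnesses and apply
$f$.

Consider a Datalog rule with head $\eta$. We have $g'(\eta)\in U$. If $\eta$ has
no loose variable, then $g(\eta)=g'(\eta)\in F$. If $g$ is split, then so is $g'$,
and $g'(x)\in X$ for each loose head variable $x$. Terms of $X$ have unique
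colours, so $g(x)=f(g'(x))$, and $g(\eta)\in F$. In the remaining case $g'$ defines
a local rule. By Claim~\ref{cl:chart}, $g$ matches its body in some
$\cl(Z_\theta)$, which therefore contains $g(\eta)$. \qed

\subsection{The Proof of Lemma~\ref{lem:pump}}\label{app:pump}

We use the composition theorem for first-order logic and for MSO~\cite{Mak}. Over
a finite signature of relations and constants there are finitely many theories of
quantifier rank $k$. If two structures share only elements that are named by
constants in both, then their rank-$k$ theories determine that of their union.

View the hubs as constants and $X$ as a unary predicate. One first-order sentence
$\Phi$, true in $U$, says that the rules of $\rs$ hold, that $K$ maps into the
structure with hubs fixed, and that split matches send all loose head variables
into $X$. Let $k$ be its rank. For a set $Y$ of non-hub terms, let $U[Y]$ be the
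substructure of $U$ on $Y\cup H$, and $U_v[Y]$ that of $U_v$ on $H$ and both copies
of $Y$.

\paragraph{Windows.}
Take a node $v$ and a mixed atom $\beta\in\cl(U_v)$ with a term at a node $w$ far
from $v$. Let $u$ be a node on the path from $v$ to $w$, at distance more than $m$
from both. Its \emph{window} $W(u)$ is the set of terms at nodes within distance
$m$ of $u$. Let $\Near(u)$ consist of $W(u)$ and the terms at nodes that remain
connected to $v$ when $u$ is deleted. Let $\Far(u)$ consist of $W(u)$ and all other
non-hub terms. Then $\Near(u)\cap\Far(u)=W(u)$, and by slimness:
\begin{quote}
($*$) The non-hub terms of an atom of $U$, or of a match of a local rule in $U$,
all lie in $\Near(u)$ or all lie in $\Far(u)$.
\end{quote}
A \emph{window atom} at $u$ is an atom over the hubs and the two copies of $W(u)$
that projects to an atom of $U$. The \emph{table} $\tau_u$ is the set of
implications $\Sigma\Rightarrow\gamma$, where $\Sigma\cup\{\gamma\}$ consists of
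window atoms and $\gamma\in\cl(U_v[\Near(u)]\cup\Sigma)$.

\begin{claim}\label{cl:mixed}
$\tau_u$ contains $\emptyset\Rightarrow\alpha$ for some mixed atom $\alpha$.
\end{claim}
\begin{proof}
Let $I=\cl(U_v[\Near(u)])$ and $J=U_v[\Far(u)]$. The two copies in $J$ share only
hubs, and bodies of local rules are connected, so $J$ is closed under local rules.
If no window atom of $I$ is mixed, then $I$ and $J$ have the same window atoms.
By ($*$), every match of a local rule in $I\cup J$ then lies in $I$ or in $J$. So
$I\cup J$ is closed, and it contains $U_v$. But $\beta$ belongs to neither $I$ nor
$J$, a contradiction.
\end{proof}

\paragraph{A repeatable segment.}
Enumerate each window. The \emph{profile} of $u$ consists of the size of $W(u)$,
the table $\tau_u$ written in terms of the enumeration, the rank-$k$ first-order
theory of $U[\Near(u)]$ with the window terms as further constants, and the numbers
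$|X\cap\Near(u)|$ and $|X\cap\Far(u)|$. The number of profiles is bounded
independently of $v$ and $w$. As the reach is infinite, we can choose $v$ and $w$
so that two nodes $u,u'$ at distance more than $2m$ have the same profile, with $u$
nearer to $v$.

Put $Y=\Far(u)\cap\Near(u')$. This set contains both windows. We have
$\Near(u)\subseteq\Near(u')$, $\Far(u')\subseteq\Far(u)$ and
$\Near(u)\cap\Far(u')=\emptyset$. By equality of the counts, a term of $X\cap Y$
would belong to both $\Near(u)$ and $\Far(u')$. So $X\cap Y=\emptyset$.

For $n\ge1$, form $U^n$ from $n+2$ \emph{pieces} that share the hubs. Piece $0$ is
$U[\Near(u)]$, pieces $1,\dots,n$ are copies of $U[Y]$, and piece $n+1$ is
$U[\Far(u')]$. A copy of $U[Y]$ has \emph{entry} $W(u)$ and \emph{exit} $W(u')$.
Piece $0$ has exit $W(u)$, and piece $n+1$ has entry $W(u')$. Identify each exit
with the next entry according to the enumerations. By ($*$), $U^1=U$. By
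composition and induction on $n$, the union of pieces $0,\dots,n$, with its exit
named, has the rank-$k$ theory recorded in the profile. Hence $U^n\models\Phi$ for
all $n$.

The \emph{position} of a non-hub term of $U^n$ is the least index of a piece
containing it. Positions within an atom differ by at most one. The exit of piece
$i$ has position $i$, and terms of $X$ have position $0$ or $n+1$.

\begin{claim}\label{cl:table}
If $\Sigma\Rightarrow\gamma$ is in $\tau_{u'}$, then $\gamma$ can be derived from
$U_v[Y]\cup\Sigma$ using local rules and the implications of $\tau_u$.
\end{claim}
\begin{proof}
Let $J$ be the set of atoms so derivable, and $\Sigma'$ its set of window atoms at
$u$. Let $I=\cl(U_v[\Near(u)]\cup\Sigma')$. Since $J$ is closed under $\tau_u$, the
instances $I$ and $J$ have the same window atoms at $u$. By ($*$), $I\cup J$ is
closed under local rules and contains $U_v[\Near(u')]\cup\Sigma$. It thus contains
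$\gamma$. If $\gamma$ has a non-hub term, then $\gamma\notin I$, so $\gamma\in J$.
Otherwise $\gamma$ is an atom of $U$ over hubs, and again $\gamma\in J$.
\end{proof}

\paragraph{The databases.}
Tables and derivations are finite. So there is a finite
$C\subseteq U_v[\Near(u)]$ such that $\gamma\in\cl(C\cup\Sigma)$ for every
$\Sigma\Rightarrow\gamma$ in $\tau_u$. Likewise, there is a finite
$B\subseteq U[Y]$ whose two copies can replace $U_v[Y]$ in Claim~\ref{cl:table}.

Let $\alpha=\mathsf Q(t_1,\dots,t_e)$ be the atom from Claim~\ref{cl:mixed}, with
unglued terms $t_a$ in copy $0$ and $t_b$ in copy $1$. For fresh unary predicates
$\mathsf{Left}$ and $\mathsf{Right}$, put
\[
p=\exists z_1,\dots,z_e\;\big(\mathsf Q(z_1,\dots,z_e)\wedge
\mathsf{Left}(z_a)\wedge\mathsf{Right}(z_b)\big).
\]
The database $\db_{i,j}$, all of whose terms we regard as constants, consists of:
\begin{itemize}
\item $C$, and a copy of $K$ with fresh non-hub terms;
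\item a chain of $i$ copies of $B$, joined exit to entry, starting at copy $0$ of
$W(u)$, with $\mathsf{Left}$ on the term of its last exit that corresponds to $t_a$;
\item a chain of $j$ copies of $B$ starting at copy $1$ of $W(u)$, with
$\mathsf{Right}$ on the term of its last exit that corresponds to $t_b$.
\end{itemize}
Its size is $O(i+j)$. We verify the four items.

\medskip\noindent(i) We claim that, for each $\ell\le i$, the closure
$\cl(\db_{i,i})$ obeys the implications of the table at the $\ell$-th pair of exits.
For $\ell=0$ this is the choice of $C$. The inductive step is Claim~\ref{cl:table},
together with the choice of $B$ and the equality of the two tables. The copy of
$\alpha$ at the last exits is therefore derived. Thanks to the copy of $K$, the
derivation can be carried out with $\rs$.

\medskip\noindent(ii) Let $n\ge\max(i,j)$. Project $C$ to piece $0$ of $U^n$, send the
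$\ell$-th copy of $B$ in either chain to piece $\ell$, and map the copy of $K$ as
$\Phi$ allows. Add the two marks to $U^n$. We obtain a morphism from $\db_{i,j}$ to a
model of $\rs$. The marked terms have positions $i$ and $j$, so they share no atom
when $|i-j|\ge2$.

\medskip\noindent(iii) Take two copies of $U^{2i}$, with the $\mathsf{Left}$ mark in one
and the $\mathsf{Right}$ mark in the other, both at position $i$. Let $V_s$ be the
result of gluing them along the hubs and all terms of position at most $s$ or at
least $2i+1-s$. Mapping as in (ii), but with the chains in different copies, gives a
morphism $\db_{i,i}\to V_0$.

We show that the quotient map $V_s\to V_{s+m}$ is also a morphism
$\Next(V_s)\to V_{s+m}$. A trigger in $V_s$ projects to a trigger in $U^{2i}$, whose
head is satisfied. A non-Datalog trigger is thus inactive: it has at most one
frontier term, and a copy containing that term provides witnesses. For a Datalog
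trigger, it suffices that the terms of its head lie within one copy in $V_{s+m}$. If
the head has no loose variable, or the match is split, then these terms are in
$H\cup X$ and are glued. Otherwise the loose head variables belong to one component.
If none of the variables of this component is sent to a glued term, then by
connectedness they are all sent into one copy. If one is, then the others are sent
within $m$ positions of it, and all are glued in $V_{s+m}$.

By induction, $\Ch_t(\db_{i,i},\rs)$ has a morphism to $V_{mt}$. If $mt<i$, the two
marked terms of $V_{mt}$ are unglued and lie in different copies, so $p$ fails.

\medskip\noindent(iv) Fix a quantifier rank. Among the chains carrying the
$\mathsf{Right}$ mark, with the hubs and the first entry named by constants, two of
lengths $i$ and $j\ge i+2$ have the same MSO theory of this rank. By composition, so
do $\db_{i,i}$ and $\db_{i,j}$. Named terms that occur in no atom do no harm, since a
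sentence can first be relativised to the active domain. \qed

\end{document}
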